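# Limits of Monotonicity for Probabilities of Causation Beyond a Total Order

Claude

*Autonomous unpublished manuscript*

## Abstract

*Probabilities of causation* (PoC) of a vector outcome are identified under exogeneity and monotonicity once the outcome space is totally ordered. We determine how far the total order can be relaxed. Given a family of outcome events and $K$ treatment values, we study the largest error of the identification formula for the probability of necessity and sufficiency, taken in the most favorable causal model for the least favorable outcome distributions. For $K=3$, this error is $0$ if the events are thresholds of one total order, $1/4$ if two of them cross, and $1/6$ otherwise. For the single categories of a nominal outcome with at least three categories, it is exactly $1/6$ for every $K\ge3$, which the Gumbel-max mechanism does not attain. For a hierarchy of branching depth $h\ge1$ and $K\ge3$, it is $1/4-\Theta(\min\{h,\log K\}^{-1/2})$. Finally, for families of unbounded depth, the only formula in the two marginal event probabilities that is compatible with all data for every $K$ is the formula for independent potential outcomes.

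## 1 Introduction

*Probabilities of causation* (PoC) measure how likely it is that a treatment was necessary or sufficient for an event [Pearl, 1999]. For binary variables, Tian and Pearl [2000] identified them under exogeneity and monotonicity. Kawakami, Kuroki, and Tian [2024] carried this result to continuous and vector variables. They fix a total order on the outcome space and assume monotonicity at every threshold and for every pair of treatment values. Later work bounds or identifies given queries for ordinal, continuous, and multi-valued outcomes [Zhang et al., 2024; Chaoge et al., 2026; Hashimoto et al., 2026; Shu and Li, 2026].

A vector outcome rarely comes with a preferred total order. An analyst may care about each coordinate, about several weighted scores, or about every class of a diagnostic hierarchy. Monotonicity makes sense for each of these events, and it gives the same formula each time. In this paper, we ask whether one causal model can make all of those answers correct and, if it cannot, how large the error must be.

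We answer this for every family of measurable events, in the worst case over outcome distributions. With two treatment values, the total order can be replaced by a hierarchy and by nothing larger. With three or more, it cannot be relaxed at all. For three values, the unavoidable error is exactly $0$, $1/6$, or $1/4$. The value $1/4$ is also the worst-case error of the model with independent potential outcomes, which ignores the structure of the events.

We then let the number $K\ge3$ of treatment values grow. For the categories of a nominal outcome, we construct a mechanism that keeps the error at $1/6$. For a hierarchy of branching depth $h\ge1$, we prove that the best improvement over $1/4$ is of order $\min\{h,\log K\}^{-1/2}$. We also show that, for families of unbounded depth, no other formula in the two event probabilities is compatible with all data, except the independence formula.

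The closest earlier results concern couplings of many distributions. Angel and Spinka [2019] bound the probability that two coupled variables differ, and their three-point example gives our lower bound of $1/6$. Li and Anantharam [2019] bound the ratio of expected to optimal transport cost, including for ultrametrics. These guarantees concern a total cost, whereas PoC require control of each event separately. Our positive result for two treatment values is a standard property of transport on trees [cf. Evans and Matsen, 2012]. Our example for crossing events is the obstruction behind Bell inequalities [Clauser et al., 1969; Popescu and Rohrlich, 1994]. That separately sharp bounds need not be jointly attainable is discussed by Firpo and Ridder [2019]. Oberst and Sontag [2019], Lorberbom et al. [2021], and Sinnott et al. [2026] construct counterfactual mechanisms for discrete outcomes. To our knowledge, the full classification in Theorem 3.1 and Theorems 4.1, 4.2, and 5.1 are new.

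Finally, we apply the results to test scores ranked by two lexicographical orders.

## 2 Background and Notation

The outcome $Y$ takes values in a standard Borel space $\Omega$, such as $\mathbb R^d$ or a finite set. We compare $K\ge2$ treatment values, and $\mu_x$ is the law of the potential outcome $Y_x$. Exogeneity identifies $\mu=(\mu_1,\dots,\mu_K)$. With covariates, all statements are read conditionally on their value. We write $\mathbb I$ for an indicator and $\delta_a$ for a point mass.

**Structural Causal Models (SCM).** A *model for $\mu$* is a joint law of $(Y_1,\dots,Y_K)$ with marginals $\mu$. Every SCM with these interventional laws induces such a model. Conversely, every model comes from an SCM: take $U=(Y_1,\dots,Y_K)$, $f_Y(x,U)=U_x$, and a treatment independent of $U$.

**Probabilities of Causation (PoC).** The probability of necessity and sufficiency (PNS) for an event $A\subseteq\Omega$ is
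$$\mathrm{PNS}(A;x,x')=\mathbb P(Y_x\notin A,\ Y_{x'}\in A).$$
A model is *monotone for $A$* if, for every pair $x,x'$, one of $\mathrm{PNS}(A;x,x')$ and $\mathrm{PNS}(A;x',x)$ is zero. In that case
$$\mathrm{PNS}(A;x,x')=\max\{\mu_{x'}(A)-\mu_x(A),\,0\}.\tag{1}$$
For the thresholds $A=\{y':y'\succeq y\}$ of a total order, these are Assumption 4.2 and the PNS formula in Theorem 4.2 of Kawakami et al. [2024]. When the treatment is randomized, the probability of necessity (PN) is $\mathrm{PNS}/\mu_{x'}(A)$, and the probability of sufficiency (PS) is $\mathrm{PNS}/(1-\mu_x(A))$.

## 3 PoC for Families of Outcome Events

### 3.1 Definition of the Error

Let $p=\mu_x(A)$ and $q=\mu_{x'}(A)$. In any model, the left side of (1) exceeds the right side by
$$\begin{aligned}\Delta(A;x,x')&=\min\{\mathrm{PNS}(A;x,x'),\ \mathrm{PNS}(A;x',x)\}\\&=\min\{p,q\}-\mathbb P(Y_x\in A,\ Y_{x'}\in A).\end{aligned}\tag{2}$$
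Thus $\Delta$ is both the error of the formula and the share of subjects who violate monotonicity. It lies in $[0,1/2]$, and it is affine in the model when $\mu$ is fixed. It does not change when $A$ is complemented, so we take every family $\mathcal A$ of events to be closed under complements.

**Definition 3.1 (Unavoidable error).** For a family $\mathcal A$ of measurable events,
$$\kappa_K(\mathcal A)=\sup_{\mu}\ \inf_{\text{models for }\mu}\ \sup_{A\in\mathcal A,\ x\ne x'}\Delta(A;x,x').$$

The infimum is attained (Lemma A.1). Hence $\kappa_K(\mathcal A)=0$ exactly when monotonicity for all of $\mathcal A$ is compatible with all data. A lower bound on $\kappa_K$ holds for every SCM that fits the data, whatever else is assumed about it.

The quantity $\kappa_K$ is nondecreasing in $K$. Independent potential outcomes give $\Delta=\min\{p,q\}-pq$, so $\kappa_K\le1/4$.

Pairs of events satisfy the following inequality, whose right side is observable.

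**Lemma 3.1.** *For events $A,B$, let $\tau_x=\mu_x(A\triangle B)$. Every model satisfies*
$$2\Delta(A;x,x')+2\Delta(B;x,x')\ \ge\ |\tau_x-\tau_{x'}|-|\mu_x(A)-\mu_{x'}(A)|-|\mu_x(B)-\mu_{x'}(B)|.$$

### 3.2 Classification Theorem

**Definition 3.2.** Two events $A,B$ *cross* if $A\cap B$, $A\setminus B$, $B\setminus A$, and $\Omega\setminus(A\cup B)$ are all nonempty. A family is *cross-free* if no two of its events cross. It is *ordered* if there is a total order on $\Omega$ in which each of its events is an upper set or a lower set.

Every ordered family is cross-free. A finite cross-free family is a hierarchy: its events are the cuts of a tree (Appendix A).

**Theorem 3.1 (Classification).**

**(A).** *If $\mathcal A$ is ordered, then $\kappa_K(\mathcal A)=0$ for all $K$.*

**(B).** *If $\mathcal A$ is cross-free but not ordered, then $\kappa_2(\mathcal A)=0$ and $\kappa_3(\mathcal A)=1/6$.*

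**(C).** *If two events of $\mathcal A$ cross, then $\kappa_K(\mathcal A)=1/4$ for all $K\ge2$.*

Part (A) is the setting of Kawakami et al. [2024]. The other two parts show that this setting is maximal.

**Corollary 3.1.** *Let $K\ge3$. If every $\mu$ has a model in which (1) holds on $\mathcal A$ up to a fixed error smaller than $1/6$, then $\mathcal A$ is ordered.*

**Example 3.1.** A doctor may ask whether a dose brings blood sugar into a target interval. Two overlapping intervals such as $[0,2]$ and $[1,3]$ cross. Part (C) therefore applies to the family of intervals, even though the outcome is scalar. It also applies to half-spaces and to componentwise thresholds in $\mathbb R^d$ for $d\ge2$.

## 4 PoC for Nominal and Hierarchical Outcomes

Theorem 3.1 leaves one case open: cross-free families that are not ordered, with $K>3$.

### 4.1 Nominal Outcomes

For the single categories of a nominal outcome, monotonicity is the analogue of the unordered monotonicity of Heckman and Pinto [2018].

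**Theorem 4.1 (Nominal outcomes).** *Let $\mathcal A$ consist of at least three pairwise disjoint nonempty events and their complements. Then $\kappa_K(\mathcal A)=1/6$ for all $K\ge3$.*

The Gumbel-max mechanism of Oberst and Sontag [2019] has worst-case error $3-2\sqrt2>1/6$. Our optimal mechanism uses it half of the time. Otherwise it first sets aside enough of the majority category, if there is one, to reduce that category's probability to $1/2$, and applies Gumbel-max to the rest.

### 4.2 Hierarchical Outcomes

**Definition 4.1 (Branching depth).** A *$b$-ary system of depth $k$* in $\mathcal A$ consists of

- a point $\omega\in\Omega$ and points $a_\ell\in\Omega$, one for each word $\ell\in\{1,\dots,b\}^k$;
- events $A_v\in\mathcal A$, one for each word $v$ of length $1,\dots,k$,

such that $\omega\notin A_v$, and $a_\ell\in A_v$ exactly when $v$ is a prefix of $\ell$. The *branching depth* $h(\mathcal A)$ is the supremum of the depths of binary systems in $\mathcal A$, or $0$ if there is none.

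For hierarchies, this is a version of the Horton–Strahler number.

**Theorem 4.2 (Hierarchical outcomes).** *Let $\mathcal A$ be cross-free with $h(\mathcal A)\ge1$, and let $K\ge3$. Put*
$$m=\min\{h(\mathcal A),\ \lfloor\log_2(K+1)\rfloor-1\}.$$
*Then*
$$\frac14-\frac1{4\sqrt m}\ \le\ \kappa_K(\mathcal A)\ \le\ \frac14-\frac1{700\sqrt{m+2}}.$$

In particular, the error for a cross-free family stays bounded away from $1/4$ for all $K$ exactly when its depth is finite.

The square root has the same source in both bounds. A model that beats independence must correlate treatments that split the same event evenly. In a binary tree, one potential outcome can be correlated in this way with a separate comparison at each of $m$ levels. These levels contribute orthogonal parts of a bounded variance, so at some level the correlation is of order at most $m^{-1/2}$. Our construction achieves this order at all levels together.

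**Example 4.1.** On $\mathbb R^d$ with $d\ge2$, consider the events that specify which of the first $j$ coordinates are nonnegative, for $j=1,\dots,d$. With their complements, they form a cross-free family. It contains a binary system of depth $d-1$ inside $\{y_1\ge0\}$. The $2^k+1$ points of a depth-$k$ system must lie in different orthants, so $h=d-1$. The error is therefore $1/4-\Theta(\min\{d,\log K\}^{-1/2})$ for $K\ge3$.

**Remark on PN and PS.** In the examples proving our lower bounds on $\kappa_K$, the offending event has probability $1/2$ under both treatments. Formula (1) then reports no causation, while PNS is at least the stated bound. Under randomization, PN and PS are at least twice that bound.

**Remark on continuous variables.** Lower bounds for $K$ values apply to any treatment taking at least $K$ values. They also do not depend on atoms. Suppose $\Omega=\mathbb R^d$, and each point of an example lies in a cell of positive Lebesgue measure in the partition generated by the finitely many events used. This holds in Example 4.1. Replacing each point mass by a density on its cell leaves the bound unchanged.

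Now mix each law with a Gaussian law of weight $\eta$. Any model for the new laws can be turned into a model for the old ones by altering each $Y_x$ with probability at most $\eta$. This changes $\Delta$ by at most $2\eta$. Hence the lower bounds hold, up to an arbitrarily small loss, for everywhere positive densities.

## 5 Variants of the Identification Formula

One could give up monotonicity and look for another formula that, like (1), uses only the two event probabilities.

**Definition 5.1.** A function $\Phi:[0,1]^2\to[0,1]$ is *$\varepsilon$-compatible* with $(\mathcal A,K)$ if every $\mu$ has a model in which
$$|\mathrm{PNS}(A;x,x')-\Phi(\mu_x(A),\mu_{x'}(A))|\le\varepsilon\qquad\text{for all }A\in\mathcal A,\ x\ne x'.$$

The independence formula $\Phi(p,q)=(1-p)q$ is always $0$-compatible. For deep families, every compatible formula is close to it.

**Theorem 5.1 (Other formulas).** *Let $k\ge1$, $h(\mathcal A)\ge2k$, and $K\ge(3^{k+1}-1)/2$. If $\Phi$ is $\varepsilon$-compatible with $(\mathcal A,K)$, then*
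$$\sup_{p,q}|\Phi(p,q)-(1-p)q|\ \le\ 11\varepsilon+\frac3{\sqrt{2k}}.$$

**Corollary 5.1.** *If $h(\mathcal A)=\infty$, then $(1-p)q$ is the only formula that is $0$-compatible with $(\mathcal A,K)$ for every $K$.*

Intervals, half-planes, and componentwise thresholds in the plane all have infinite depth. To see this, place the points in order on a line, a circle, or the antidiagonal, respectively. Every block of consecutive points is then cut out by an event.

## 6 Application to Test Scores

**Variables.** Kawakami et al. [2024] rank three test scores lexicographically, giving priority to the final score. Another analyst could give priority to the second score. At the threshold $(6,6,6)$, the two resulting events cross, as the points $(7,7,7)$, $(7,5,5)$, $(5,7,5)$, and $(5,5,5)$ show. By Theorem 3.1(C), there are outcome distributions for which one of the two analyses must err by at least $1/4$. We make no claim about their particular dataset.

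**Results for Gaussian scores.** Let two scores be jointly normal with zero means, unit variances, and correlation $r_x$ under treatment $x$. Up to null sets, the two lexicographical thresholds at the origin are $A=\{y_1>0\}$ and $B=\{y_2>0\}$. Formula (1) gives zero for both. Since $\tau_x=\arccos(r_x)/\pi$, Lemma 3.1 shows that every SCM satisfies
$$\max\{\mathrm{PNS}(A;x,x'),\ \mathrm{PNS}(B;x,x')\}\ \ge\ \frac{|\arcsin r_x-\arcsin r_{x'}|}{4\pi}.$$
The bound is $1/12$ for correlations $\pm1/2$, and it tends to $1/4$ as the correlations tend to $\pm1$.

## 7 Conclusion

With three or more treatment values, monotonicity is compatible with all data only for the thresholds of a total order. Every other family of events has a worst-case error between $1/6$ and $1/4$, and Theorems 3.1, 4.1, and 4.2 locate it in that range. Particular distributions can behave better: a pure shift of the outcome is monotone for all half-spaces. The constants in Theorem 4.2 do not match, and we leave their sharp values open.

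## Appendix A. Additional Information on Background and Notation

**Finite families.** The next lemma lets us prove upper bounds for finite families only.

**Lemma A.1.** *Fix $\mu$ and $t$. If each finite subfamily of $\mathcal A$ has a model with all errors at most $t$, then so does $\mathcal A$. The infimum in Definition 3.1 is attained.*

*Proof.* Give $\Omega$ a compatible Polish topology. The set of models for $\mu$ is weakly compact. Given $A,x,x'$ and $\eta>0$, choose a continuous $g:\Omega\to[0,1]$ with $\int|g-\mathbb I_A|\,d(\mu_x+\mu_{x'})<\eta$. In every model, $\mathbb E[g(Y_x)g(Y_{x'})]$ is within $\eta$ of $\mathbb P(Y_x\in A,Y_{x'}\in A)$. So $\Delta(A;x,x')$ is continuous on the set of models. The first claim follows from the finite intersection property. The second holds because a supremum of continuous functions is lower semicontinuous. ∎

For a finite family, it suffices to couple the cells of the partition it generates. One then draws $Y_x$ from $\mu_x$ conditioned on its cell.

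**Trees.** Fix $\omega\in\Omega$. In a cross-free family, two events that omit $\omega$ are nested or disjoint. Let $\mathcal L$ be a finite set of nonempty such events.

Define a rooted tree $T$ on $\mathcal L\cup\{\Omega\}$ by taking the parent of $A$ to be the smallest vertex that strictly contains it. Let $\varphi(y)$ be the smallest vertex containing $y$. Deleting the edge above $A$ splits $T$ into two sides, whose preimages under $\varphi$ are $A$ and $\Omega\setminus A$.

**Orders.**

**Lemma A.2.** *A cross-free family without three pairwise disjoint nonempty events is ordered.*

*Proof.* Let $\mathcal L$ be the set of all nonempty events of the family that omit $\omega$. We find a chain $\mathcal C$ that contains each member of $\mathcal L$ or its complement. If $\mathcal L$ is a chain, take $\mathcal C=\mathcal L$.

Otherwise, choose disjoint $B,C\in\mathcal L$. Every $D\in\mathcal L$ meets $B$ or $C$. If it met both, it would contain both, and $B$, $C$, $\Omega\setminus D$ would be pairwise disjoint. Thus $\mathcal L$ splits into $\mathcal L_B$ and $\mathcal L_C$ according to which set is met.

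Two members of $\mathcal L_B$ both miss $C$, so they cannot be disjoint. Hence $\mathcal L_B$ is a chain, and likewise $\mathcal L_C$. A member of $\mathcal L_B$ and a member of $\mathcal L_C$ cannot be nested, so they are disjoint. We may therefore take $\mathcal C=\mathcal L_B\cup\{\Omega\setminus D:D\in\mathcal L_C\}$.

Order the points $y$ by inclusion of the sets $\{D\in\mathcal C:y\in D\}$, breaking ties arbitrarily. Every member of $\mathcal C$ is then an upper set. ∎

## Appendix B. Proofs

### B.1 Proofs in Section 3

**Proof of Lemma 3.1.** The probability that $Y_x$ and $Y_{x'}$ differ in membership of $A$ is $|\mu_x(A)-\mu_{x'}(A)|+2\Delta(A;x,x')$, and similarly for $B$. They differ in membership of $A\triangle B$ with probability at least $|\tau_x-\tau_{x'}|$. When that happens, they differ in membership of $A$ or of $B$. ∎

**Proof of Theorem 3.1.**

**(A).** After taking complements, a finite subfamily is a chain. Its members have the form $\{N\ge j\}$, where $N(y)$ counts the members containing $y$. Generate all the $N(Y_x)$ from one uniform variable through their quantile functions. For each $j$, the events $\{N(Y_x)\ge j\}$ are then nested, so $\Delta=0$. Apply Lemma A.1.

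**(B), two values.** Take a finite subfamily and its tree, with graph distance $d$. Choose a coupling of $\varphi(Y_1)$ and $\varphi(Y_2)$ that minimizes the expected distance. Suppose pairs $(a,b)$ and $(a',b')$ of positive probability traverse some edge in opposite directions. Then
$$d(a,b')+d(a',b)\le d(a,b)+d(a',b')-2.$$
Moving a little mass to $(a,b')$ and $(a',b)$ preserves the marginals and lowers the cost, a contradiction. Hence $\Delta=0$ for every edge, and Lemma A.1 gives $\kappa_2=0$.

**(B), upper bound for three values.** Choose $c\in\{1,2,3\}$ uniformly. Couple each of the other two outcomes to $Y_c$ with zero error, conditionally independently given $Y_c$. A given pair has zero error when it contains $c$. Otherwise, which happens with probability $1/3$, its error is at most $1/2$. Since $\Delta$ is affine, $\kappa_3\le1/6$.

**(B), lower bound for three values.** By Lemma A.2, there are pairwise disjoint events $A_1,A_2,A_3\in\mathcal A$ with points $a_i\in A_i$. Following Angel and Spinka [2019], let $\mu_i$ be uniform on $\{a_j:j\ne i\}$. For $\{i,j,k\}=\{1,2,3\}$,
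$$\Delta(A_k;i,j)=\tfrac12-\mathbb P(Y_i=Y_j=a_k).$$
The three events $\{Y_i=Y_j=a_k\}$ are disjoint. So the three errors sum to at least $1/2$, and one of them is at least $1/6$.

**(C).** Let $A$ and $B$ cross. Let $\mu_1$ be uniform on a point of $A\cap B$ and a point outside $A\cup B$. Let $\mu_2$ be uniform on a point of $A\setminus B$ and a point of $B\setminus A$. Both events have probability $1/2$ under both laws, while $\tau_1=0$ and $\tau_2=1$. By Lemma 3.1, one of the two errors is at least $1/4$. Independence gives the matching upper bound. ∎

Corollary 3.1 follows because $\kappa_K$ is nondecreasing in $K$.

### B.2 Proofs in Section 4

**Proof of Theorem 4.1.** Among three upper or lower sets, two are nested, so $\mathcal A$ is not ordered. The lower bound thus follows from Theorem 3.1(B). For the upper bound, Lemma A.1 reduces the problem to the single categories of a finite outcome space.

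*First mechanism.* Let $E_j$ be independent standard exponential variables, and put $R(\mu)=\arg\min_jE_j/\mu(j)$. This is the Gumbel-max mechanism, and $R(\mu)$ has law $\mu$. Suppose $\mu(a)=p>0$ and $\nu(a)=q>0$. Conditioning on $E_a$ gives the formula of Angel and Spinka [2019, Eq. (6)], which we bound by replacing each maximum with a sum:
$$\mathbb P(R(\mu)=R(\nu)=a)=\Big(1+\sum_{j\ne a}\max\Big\{\frac{\mu(j)}p,\frac{\nu(j)}q\Big\}\Big)^{-1}\ge\frac1{1/p+1/q-1}.\tag{3}$$

*Second mechanism.* If no category has probability above $1/2$, set $s_\mu=1$ and $\mu'=\mu$. If $\mu(a^*)>1/2$, set $s_\mu=2(1-\mu(a^*))$ and write
$$\mu=(1-s_\mu)\delta_{a^*}+s_\mu\mu'.$$
Then $\mu'(a^*)=1/2$ whenever $s_\mu>0$. With one uniform variable $V$, independent of the $E_j$, output $R(\mu')$ if $V<s_\mu$, and output $a^*$ otherwise. The output has law $\mu$.

*The equal mixture.* Fix two laws $\mu,\nu$ and a category $a$ with $p=\mu(a)\le q=\nu(a)$. We may assume $0<p$ and $q<1$, since otherwise the error is zero. Write $s=s_\mu$ and $t=s_\nu$. Let $\Delta_1$ and $\Delta_2$ be the errors of the two mechanisms. It suffices to prove $\Delta_1+\Delta_2\le1/3$. By (3),
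$$\Delta_1\le\frac{p(1-p)}{2-p}.\tag{4}$$

*Case 1: $p>1/2$.* Here $t\le s$ and $\mu'(a)=\nu'(a)=1/2$. The error is the probability that $\mu$ yields $a$ and $\nu$ does not. This requires $V<t$, so (3) gives $\Delta_2\le t(1/2-1/3)\le(1-p)/3$. Therefore
$$\Delta_1+\Delta_2\le\frac{2(1-p^2)}{3(2-p)}\le\frac13.$$

*Case 2: $p\le1/2$.* Here $\mu'(a)=p/s\le1/2$, so $s\ge2p$.

If $q\le1/2$, then similarly $t\ge2q\ge2p$. By (3), both outputs equal $a$ with probability at least
$$\frac{\min\{s,t\}}{s/p+t/q-1}\ \ge\ \frac{p\min\{s,t\}}{\min\{s,t\}+1-p}\ \ge\ \frac{2p^2}{1+p}.$$

If $q>1/2$, then $\nu$ yields $a$ whenever $R(\nu')=a$, and $\nu'(a)=1/2$. So both outputs equal $a$ with probability at least
$$\frac{s}{s/p+1}\ \ge\ \frac{2p}3\ \ge\ \frac{2p^2}{1+p}.$$

In either situation, $\Delta_2\le p(1-p)/(1+p)$. With $u=p(1-p)\le1/4$, we obtain $\Delta_1+\Delta_2\le3u/(2+u)\le1/3$. ∎

The right side of (4) has maximum $3-2\sqrt2$, at $p=2-\sqrt2$. Equality holds in (4) for the laws $(p,1-p,0)$ and $(p,0,1-p)$. This proves the value stated for Gumbel-max in Section 4.1.

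The lower bound in Theorem 4.2 uses the next lemma. Summing squared increments over the levels of a tree is a familiar device from metric embeddings [cf. Bourgain, 1986].

**Lemma B.1.** *Take a $b$-ary system of depth $k\ge1$, a probability vector $(p_1,\dots,p_b)$, and $q\in[0,1]$. Index treatments by the words of length at most $k$, including the empty word. Define*
$$\mu_\ell=q\,\delta_{a_\ell}+(1-q)\,\delta_\omega\quad(|\ell|=k),\qquad\mu_v=\sum_{i=1}^bp_i\,\delta_{a_{vi1\cdots1}}\quad(|v|<k).$$
*In every model, there is a word $v$ with $|v|<k$ such that*
$$\Big|\sum_{i=1}^b\ \operatorname*{avg}_{\ell\text{ extending }vi}\operatorname{Cov}\big(\mathbb I(Y_v\in A_{vi}),\ \mathbb I(Y_\ell\in A_{vi})\big)\Big|\le\frac12\sqrt{\frac{b-1}k},$$
*where the average is over words $\ell$ of length $k$.*

*Proof.* Put $Z_\ell=\mathbb I(Y_\ell=a_\ell)-q$. Let $M_v$ be the average of $Z_\ell$ over the words $\ell$ extending $v$. With $\|\cdot\|$ denoting the $L^2$ norm,
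$$\sigma_v^2:=\frac1b\sum_i\|M_{vi}-M_v\|^2=\frac1b\sum_i\|M_{vi}\|^2-\|M_v\|^2.$$
Average over the words of each length and sum over the lengths $0,\dots,k-1$. The sum telescopes to $q(1-q)-\|M_\emptyset\|^2\le1/4$. Hence some $v$ has $\sigma_v^2\le1/(4k)$.

For this $v$, put $W_i=\mathbb I(Y_v\in A_{vi})-p_i$. Then $\sum_iW_i=0$ and $\sum_i\|W_i\|^2=1-\sum_ip_i^2\le1-1/b$. If $\ell$ extends $vi$, then $\mathbb I(Y_\ell\in A_{vi})=Z_\ell+q$. So the sum in the statement equals
$$\sum_i\mathbb E[W_iM_{vi}]=\sum_i\mathbb E[W_i(M_{vi}-M_v)].$$
By Cauchy–Schwarz, its absolute value is at most $\sqrt{(1-1/b)\,b\,\sigma_v^2}$. ∎

**Proof of the lower bound in Theorem 4.2.** Apply Lemma B.1 with $b=2$, $k=m$, and $p_1=p_2=q=1/2$. This uses $2^{m+1}-1\le K$ treatments. By (2), each covariance equals $1/4-\Delta(A_{vi};v,\ell)$. Thus $2(1/4-\max\Delta)\le1/(2\sqrt m)$. ∎

For the upper bound, define the *rank* of a vertex in a finite rooted tree as follows. Leaves have rank $0$. Any other vertex has the largest rank among its children, increased by one if at least two children attain it. By induction, a vertex of rank $r$ has at least $2^r$ leaves below it.

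The next proof combines a decomposition into paths, as in tree embeddings [cf. Matoušek, 1999], with random hyperplane rounding [Goemans and Williamson, 1995].

**Lemma B.2.** *Let $T$ be a finite rooted tree whose root has rank at most $H$, where $H\ge1$. There are uniform random signs $\xi_P$, indexed by the directed paths with at least one edge, with two properties.*

1. *Reversing $P$ negates $\xi_P$.*
2. *If $P$ and $P'$ traverse a common edge in the same direction, then $\mathbb E[\xi_P\xi_{P'}]\ge2/(11\pi\sqrt H)$.*

*Proof.* The edges whose endpoints have equal rank partition the vertices into vertical paths, which we call *spines*. A spine may be a single vertex. Call the remaining edges *light*. A light edge *hangs from* the spine containing its upper endpoint, and its lower endpoint is the top of another spine.

Contracting the spines gives a rooted tree of height at most $H$. Hence a path $P$ meets a unique highest spine $S(P)$ and at most $2H$ others. It contains the light edge above each of those others.

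*Vectors.* Set $w_P(S)=1$ if $S=S(P)$, and $w_P(S)=H^{-1/2}$ otherwise. Define a vector $z_P$ with one coordinate for each spine and each light edge:

- the coordinate of a spine $S$ is $\pm w_P(S)$ if $P$ contains an edge of $S$;
- the coordinate of a light edge hanging from $S$ is $\pm\sqrt2\,w_P(S)$ if $P$ contains that edge;
- all other coordinates are zero.

The sign is $+$ for upward traversal and $-$ for downward traversal. The path contains at most two light edges hanging from $S(P)$, and at most one hanging from each other spine. Therefore
$$0<|z_P|^2\le5+2H\cdot\frac3H=11.$$

*Inner products.* Let $P$ and $P'$ share an edge in the same direction. Their intersection $Q$ is a path, and they traverse all of it in the same direction. Let $S^*=S(Q)$.

This spine is highest for at least one of $P$ and $P'$. Otherwise both would contain the light edge above $S^*$, and so would $Q$. Thus
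$$w:=w_P(S^*)\,w_{P'}(S^*)\ge H^{-1/2}.$$

Every light edge contributes a nonnegative amount to $\langle z_P,z_{P'}\rangle$. Next, let $S\ne S^*$ be a spine in which both paths have an edge. Three pairwise intersecting subtrees have a common vertex, so $Q$ meets $S$. As $S$ is not highest for $Q$, the path $Q$ contains the top vertex of $S$. Both $P$ and $P'$ then contain the top edge of $S$, so $S$ contributes a positive amount.

It remains to consider $S^*$. If $Q$ contains an edge of $S^*$, that spine contributes $w$. If not, $Q$ contains a light edge hanging from $S^*$. That edge contributes $2w$, while $S^*$ contributes at least $-w$. In both cases, $\langle z_P,z_{P'}\rangle\ge H^{-1/2}$.

*Rounding.* Let $G$ be a standard Gaussian vector, and put $\xi_P=\operatorname{sign}\langle G,z_P\rangle$. Property 1 is immediate. Property 2 follows from
$$\mathbb E[\xi_P\xi_{P'}]=\frac2\pi\arcsin\frac{\langle z_P,z_{P'}\rangle}{|z_P|\,|z_{P'}|}\ge\frac2{11\pi\sqrt H}.\qquad∎$$

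**Proof of the upper bound in Theorem 4.2.** Fix $\mu$. By Lemma A.1, it suffices to treat a finite subfamily closed under complements. Call an event *balanced for $x$* if its $\mu_x$-probability lies in $(1/3,2/3)$. Fix $\omega\in\Omega$. Let $\mathcal L$ consist of the events in the subfamily that omit $\omega$ and are balanced for some $x$. Let $T$ be the tree of $\mathcal L$ from Appendix A.

*Step 1: the root has rank at most $m+2$.* Each law gives probability above $1/3$ to at most two disjoint sets. So $T$ has at most $2K$ leaves, and the rank of its root is at most $\lfloor\log_2(2K)\rfloor\le\lfloor\log_2(K+1)\rfloor+1$.

The rank is also at most $h(\mathcal A)$. Indeed, from a vertex of rank at least $k\ge1$, descend to a vertex of rank at least $k$ with no child of rank at least $k$. Two of its children have rank $k-1$, and they are disjoint events. Repeating this inside both children gives nested events $A_v$ for all binary words of length $1,\dots,k$, with disjoint siblings. Choosing $a_\ell\in A_\ell$ gives a binary system of depth $k$.

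We may therefore apply Lemma B.2 with $H=m+2$.

*Step 2: a path for each treatment.* Call an edge balanced for $x$ if the preimages of both of its sides have $\mu_x$-probability above $1/3$. Any edge between two balanced edges is balanced. Three balanced edges cannot meet at a vertex, because their far sides are disjoint. So the balanced edges, if there are any, form a path $P_x$. Direct it arbitrarily.

Let $L_x$ be the preimage of the side of its first edge that contains its initial vertex. Let $R_x$ be the preimage of the side of its last edge that contains its final vertex. These sets are disjoint, and each has $\mu_x$-probability above $1/3$. Define the signed measure
$$d_x=\mu_x(\,\cdot\mid R_x)-\mu_x(\,\cdot\mid L_x),$$
and put $\xi_x=\xi_{P_x}$. If there is no balanced edge, put $d_x=0$ and let $\xi_x$ be any uniform sign.

We always have $|d_x(A)|\le1$. If $A$ is the preimage of one side of an edge of $P_x$, then $d_x(A)=1$ when $P_x$ enters that side, and $d_x(A)=-1$ when it leaves it.

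*Step 3: the model.* Put $\theta=40^{-1/2}$. Given the signs, draw the $Y_x$ independently from the laws
$$\mu_x+\theta\,\xi_x\,d_x.$$
These are probability measures because $\theta<1/3$. The marginals are $\mu_x$ because $\mathbb E\,\xi_x=0$. For $x\ne x'$, with $p=\mu_x(A)$ and $q=\mu_{x'}(A)$, equation (2) becomes
$$\Delta(A;x,x')=\min\{p,q\}-pq-\theta^2\,d_x(A)\,d_{x'}(A)\,\mathbb E[\xi_x\xi_{x'}].$$

*Step 4: the error.* Suppose $A$ is balanced for both treatments. Then its edge lies on both paths, and $d_x(A)d_{x'}(A)$ is $1$ or $-1$ according as the paths traverse it in the same or opposite directions. Lemma B.2 gives
$$\Delta\le\frac14-\frac1{220\pi\sqrt H}\le\frac14-\frac1{700\sqrt H}.$$
Otherwise, $\min\{p,q\}-pq\le\min\{p(1-p),q(1-q)\}\le2/9$, and
$$\Delta\le\frac29+\frac1{40}=\frac14-\frac1{360}\le\frac14-\frac1{700\sqrt H}.\qquad∎$$

### B.3 Proofs in Section 5

**Proof of Theorem 5.1.** A binary system of depth $2k$ contains a ternary system of depth $k$: encode the three letters by three of the four binary words of length two.

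Fix $q$, and put $g(p)=(1-p)q-\Phi(p,q)$. If $\mu_x(A)=p$ and $\mu_{x'}(A)=q$, then
$$\mathrm{PNS}(A;x,x')=(1-p)q-\operatorname{Cov}\big(\mathbb I(Y_x\in A),\ \mathbb I(Y_{x'}\in A)\big).$$
In a model supplied by Definition 5.1, this covariance is therefore within $\varepsilon$ of $g(p)$.

Apply Lemma B.1 with $b=3$, which uses $(3^{k+1}-1)/2$ treatments. For every probability vector $(p_1,p_2,p_3)$, it gives
$$|g(p_1)+g(p_2)+g(p_3)|\le\eta:=3\varepsilon+\frac1{\sqrt{2k}}.$$
When $p_i=0$, the corresponding covariances vanish, so $|g(0)|\le\varepsilon$.

Let $N=\sup_p|g(p)|$, which is finite. For $t\le1/2$, the vector $(t,t,1-2t)$ gives $|g(t)|\le(N+\eta)/2$. For $t>1/2$, the vector $(t,1-t,0)$ then gives $|g(t)|\le(N+\eta)/2+\varepsilon+\eta$. Taking the supremum over $t$,
$$N\le3\eta+2\varepsilon=11\varepsilon+\frac3{\sqrt{2k}}.\qquad∎$$

Corollary 5.1 follows by setting $\varepsilon=0$ and letting $k\to\infty$.
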